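# Random Reinitialisation Reservoirs and the Exact Qubit Dependence of Their Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chmielewski, Amini and Mikael bound the Rademacher complexity of contractive quantum reservoirs by a quantity that is exponential in the number $n$ of qubits. We find the true dependence on $n$ for random reinitialisation reservoirs, which mix two channels with contraction constants $r_0+r_1\le1$ and reset with probability at least $\alpha_{\min}$. When the channels are trained, the worst-case complexity over i.i.d. inputs in $[0,1]$ is $\sqrt{2^{\beta n}/k}$ for large sample sizes $k$, up to factors polynomial in $n$. Here $\beta=d/(d+2)$, and $d\ge 0$ is the least number with $(1-\alpha_{\min})^{d+2}(r_0^d+r_1^d)\le1$. A weakly dependent time series of length $2^{(\beta+o(1))n}$ suffices for generalisation, and for $\alpha_{\min}=0$ no learning rule achieves a smaller exponent. When the channels are fixed, the exponential disappears although $4^n$ parameters remain: the optimal bound for readouts of degree $D$, uniformly in the reset probability, has order $n^{D+1/2}/\sqrt k$.

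## 1. Introduction

A quantum reservoir processes a time series by letting it drive an open quantum system, and makes predictions from a few expectation values (Fujii and Nakajima, 2017). Its appeal is a state space that grows exponentially with the number $n$ of qubits. The same growth raises the question of how much data is needed before a small training error can be trusted.

Gonon et al. (2020) reduced this question, for contractive reservoirs, to estimating a *Rademacher complexity*. Chmielewski et al. (2025) carried out the estimate for quantum reservoirs that contract in the Schatten-2 norm. One of their two model classes is the *random reinitialisation reservoir (RRR)* of Chen et al. (2020). At each step it either resets to a state $\sigma$ or applies one of two channels, chosen with a probability given by the input. For fixed channels and readouts of degree $D$, their bound on $k$ samples has order $n^{D+1}2^{3n/2}/\sqrt k$. Their general theorem also allows the channels to be trained. It then carries a factor of at least $4^n$, the square root of the number of parameters.

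A recent report announces that the Lipschitz constants in this framework need only enter logarithmically (Senge, 2026, Section 10.30.52). This gives a polynomial bound for the other model class, which has $O(n^2)$ parameters. Parameter counting, as also used for circuits by Caro et al. (2022), cannot do the same for the RRR, whose reset state alone has $4^n-1$ parameters.

We determine how far the RRR bounds can be improved. With trained channels an exponential factor is unavoidable, so no polynomial bound covers the whole framework, and we find the exact exponent. For example, if both channels contract by $1/4$ and the reset probability is unrestricted, the sample complexity has exponent $n/5$, whereas counting parameters gives $4n$. With fixed channels, the correct order is $n^{D+1/2}/\sqrt k$.

The exponent has a simple origin. Suppose both channels contract by $r$. A state can still remember $s$ inputs perfectly, provided it spreads over $r^{-2s}$ dimensions. All $2^s$ histories can therefore be stored when $2^sr^{-2s}\le2^n$. The harder part is to show that quantum coherence cannot beat this classical packing.

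The closest earlier results treat a trained state with fixed measurements (Aaronson, 2007; Cheng et al., 2016) or a trained measurement with fixed states (Cheng et al., 2016; Banchi et al., 2021). Our upper bound for fixed channels adapts the first of these. Trained channels move states and measurements together. To handle this we borrow the weighted 2-norm from the quantum leftover hash lemma (Renner, 2005; Tomamichel et al., 2011; see also König and Terhal, 2008). In other models, Baumann et al. (2026) use purity to limit the memory time of noisy reservoirs, and Wang (2026) bounds the sequential capacity of time-varying quantum processes.

Section 2 fixes the setting. Sections 3 and 4 treat the Rademacher complexity for trained and for fixed channels. Section 5 passes to a single time series, and Section 6 discusses what remains open. The longer proofs are in the appendices.

## 2. Framework

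### 2.1 General definitions

**Norms.** For operators on $n\ge2$ qubits, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Schatten norms. We write $Z_i$ for the Pauli $Z$ operator on qubit $i$.

**Channels.** Fix $r_0,r_1>0$ with $r_0+r_1\le1$, and put $r=\max(r_0,r_1)$. This covers the condition $r_0+r_1<1$ of Chmielewski et al. A pair $(T_0,T_1)$ of completely positive trace preserving maps is *admissible* if

$(A^T)$ $\quad\|T_bA\|_2\le r_b\|A\|_2$ for $b=0,1$ and every traceless Hermitian $A$.

**Reservoir system.** Fix $\alpha_{\min}\in[0,1)$ and put $\lambda=1-\alpha_{\min}$. An RRR consists of an admissible pair, a state $\sigma$, and a number $\alpha\in(0,1)$ with $\alpha\ge\alpha_{\min}$. On an input $v=(\dots,v_{-1},v_0)$ with entries in $[0,1]$, it evolves by
$$\rho_t=(1-\alpha)\big(v_tT_0+(1-v_t)T_1\big)\rho_{t-1}+\alpha\sigma .$$
The range $[0,1]$ is that of Chen et al. Chmielewski et al. use a subinterval of $(0,1/2)$, to which we return in Remark 5 and Theorem 6.

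**Words.** For a binary word $w=w_1\cdots w_s$, put $T_w=T_{w_1}\circ\cdots\circ T_{w_s}$ and $r_w=\prod_t r_{w_t}$. The same product notation applies to any pair of numbers indexed by $\{0,1\}$. Given $v$, let $B_1,B_2,\dots$ be independent letters with $\mathbb P(B_t=0\mid v)=v_{1-t}$. The state at time $0$ is
$$\rho(v)=\sum_{t\ge0}\alpha(1-\alpha)^t\,\mathbb E[T_{B_{1:t}}\sigma\mid v].\tag{1}$$

**Fading memory.** For any two inputs and any integer $\tau\ge1$,
$$\|\rho(v)-\rho(v')\|_1\le2\sum_{t=0}^{\tau-1}|v_{-t}-v'_{-t}|+2^{(n+1)/2}r^\tau .\tag{2}$$
To see this, first change the last $\tau$ entries and couple the letters. Then change the older entries, using $(A^T)$ and $\|\cdot\|_1\le2^{n/2}\|\cdot\|_2$.

**Hypothesis classes.** A *readout* is a polynomial of degree at most $D$ in $\operatorname{tr}(Z_1\rho),\dots,\operatorname{tr}(Z_n\rho)$, where $D\ge1$ is fixed. Its constant term lies in $[-C_{\max},C_{\max}]$ and its other coefficients lie in $[0,1]$. The class $\mathcal H_n$ consists of all readouts of all RRRs, viewed as functions of $v$. The subclass $\mathcal H_n(T_0,T_1)$ keeps the two channels fixed.

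**Input and output processes.** We take causal Bernoulli shifts $V_t=G^v(\dots,\xi_{t-1},\xi_t)\in[0,1]$ and $Y_t=G^y(\dots,\xi_{t-1},\xi_t)\in\mathbb R$, driven by i.i.d. innovations $\xi_t$. Let $V_0^{(j)}$ be the value of $V_0$ after all $\xi_t$ with $t<-j$ are replaced by independent copies. Put
$$\delta_V(g)=\sum_{j\ge g}\mathbb E|V_0-V_0^{(j)}|,$$
and define $\delta_Y$ likewise. An i.i.d. input, with $V_t$ a function of $\xi_t$ alone, has $\delta_V(0)=0$.

**Constants.** The letters $c,C$ denote positive constants that depend only on $r_0,r_1,\alpha_{\min},D$ and $C_{\max}$, unless stated otherwise.

### 2.2 Empirical risk and Rademacher complexity

Let $\ell$ be 1-Lipschitz with $\ell(0)=0$. The risk and the empirical risk are
$$R(H)=\mathbb E\,\ell(H(V)-Y_0),\qquad \hat R_m(H)=\frac1m\sum_{i=0}^{m-1}\ell\big(H(\dots,0,0,V_{-m+1},\dots,V_{-i})-Y_{-i}\big).$$
We write $\Gamma_m(\mathcal H)=\sup_{H\in\mathcal H}|R(H)-\hat R_m(H)|$. With independent copies $V^1,\dots,V^k$ of the input and independent uniform signs $\varepsilon_i$, the Rademacher complexity is
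$$\mathcal R_k(\mathcal H)=\frac1k\,\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{i=1}^k\varepsilon_iH(V^i)\Big| .$$

We use five standard inequalities (Ledoux and Talagrand, 1991; Boucheron et al., 2013; Tropp, 2015). Here $p\ge2$.

- *Contraction.* Applying to each summand a 1-Lipschitz function that vanishes at $0$ at most doubles $\mathcal R_k$.
- *Khintchine–Kahane.* For Hilbert space vectors with $\sum\|u_i\|^2=a$, the variable $\|\sum\varepsilon_iu_i\|$ has mean at least $\sqrt{a/2}$ and $L^p$ norm at most $\sqrt{pa}$.
- *Bernstein.* A sum of independent centred variables, each bounded by $b$ and with total variance at most $a$, has $L^p$ norm at most $C(\sqrt{pa}+pb)$.
- *Matrix Khintchine.* For Hermitian $N\times N$ matrices, $\mathbb E\|\sum\varepsilon_iX_i\|_\infty\le(2\log(2N)\sum\|X_i\|_\infty^2)^{1/2}$.
- *Sudakov.* The expected maximum of $N$ centred jointly Gaussian variables at pairwise $L^2$ distance at least $a$ is at least $ca\sqrt{\log N}$.

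**Lemma 1.** *For any family of reservoirs, let $\mathcal H$ be the class of their readouts and $\mathcal Z_i$ the class of functions $v\mapsto\operatorname{tr}(Z_i\rho(v))$. Then $\mathcal R_k(\mathcal H)\le Ck^{-1/2}+Cn^D\max_i\mathcal R_k(\mathcal Z_i)$.*

*Proof.* Let $\mathcal F,\mathcal G$ be classes with values in $[-1,1]$. The identity $4fg=(f+g)^2-(f-g)^2$ and contraction give $\mathcal R_k(\mathcal F\mathcal G)\le4\mathcal R_k(\mathcal F)+4\mathcal R_k(\mathcal G)$. Apply this repeatedly to each of the at most $Cn^D$ monomials. The constant term contributes at most $C_{\max}/\sqrt k$. ∎

## 3. Reservoirs with Trained Channels and Their Rademacher Complexity

The class $\mathcal H_n$ satisfies the general hypotheses of Chmielewski et al. Its maps are $r$-contractions, and they are Lipschitz in the input and in the bounded parameter $(T_0,T_1,\alpha,\sigma)$.

All our lower bounds come from one construction, which assigns an arbitrary output to a word $w$ at the price of about $r_w^{-2}$ dimensions.

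**Lemma 2.** *There is $c>0$ with the following property. Let $1\le n'<n$ and $L\ge1$. Let $\mathcal T$ be a nonempty set of words of length at most $L$ such that $bw\in\mathcal T$ implies $w\in\mathcal T$ for each letter $b$. Let $(f_z)_{z\in\mathcal I}$ be functions from words to $[-1,1]$ that vanish outside $\mathcal T$. If*
$$|\mathcal I|\sum_{w\in\mathcal T}r_w^{-2}\le c\,2^{n-n'}/L,$$
*then there are an admissible pair and states $\sigma_z$ such that $\operatorname{tr}(Z_iT_w\sigma_z)=f_z(w)$ for all $z$, all words $w$ and all $i\le n'$.*

See Appendix A. For the upper bound we cut a word in two. The older part $x$ prepares an operator $A_x$, and the recent part $y$ selects an observable $O_y$. The next lemma allows both to be chosen freely.

**Lemma 3.** *Let $N,M,\Lambda\ge1$, and let $\mathcal X,\mathcal Y$ be sets with $|\mathcal X|\le N$ and $|\mathcal Y|\le M$. Fix $x_1,\dots,x_k\in\mathcal X$. Let $y_1,\dots,y_k$ take values in $\mathcal Y\cup\{*\}$, independently of each other and of the signs. Suppose $\mathbb P(y_i=y)\le\pi(y)$ for $y\in\mathcal Y$, where $\sum_y\pi(y)\le\Lambda$. Then*
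$$\mathbb E\sup\Big|\sum_{i=1}^k\varepsilon_i\operatorname{tr}(O_{y_i}A_{x_i})\Big|\le C\sqrt{\Lambda k}\,\Big(\gamma_A\gamma_O\sqrt M+\log(8NM)\,N^{1/2}M^{1/4}\Big).$$
*The supremum is over Hermitian matrices with $O_*=0$, $\|A_x\|_1\le1$, $\|A_x\|_2\le\gamma_A$, $\|O_y\|_\infty\le1$ and $\|O_y\|_2\le\gamma_O$, where $\gamma_A,\gamma_O>0$.*

See Appendix B. We now define the exponent:
$$d=\min\{x\ge0:\lambda^{x+2}(r_0^x+r_1^x)\le1\},\qquad\beta=\frac d{d+2},\qquad K=2^{\beta n}.\tag{3}$$
Since $r_0+r_1\le1$, we have $d\le1$ and $\beta\le1/3$.

**Theorem 4.**

1. *For every Bernoulli shift input, every $k\ge1$ and every integer $g\ge0$,*
$$\mathcal R_k(\mathcal H_n)\le Cn^{D+6}\Big(2^{g/2}\sqrt{K/k}+\delta_V(g)\Big).$$
*In particular, $\mathcal R_k(\mathcal H_n)\le Cn^{D+6}\sqrt{K/k}$ for every i.i.d. input.*
2. *There is an i.i.d. input with values in $\{0,1\}$, not depending on $n$, such that for all large $n$ and all $k\ge2^n$,*
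$$\mathcal R_k(\mathcal H_n)\ge c\,n^{-3/2}\min\big\{1,\sqrt{K/k}\big\}.$$
*If $\alpha_{\min}=0$, this holds for every $k\ge1$.*

Appendix C contains the proof. For $\alpha_{\min}=0$, the number $d$ solves the equation $r_0^d+r_1^d=1$ of Moran (1946). For $r_0=r_1=r$,
$$\beta=\max\Big\{0,\ \frac{\log\big(2(1-\alpha_{\min})^2\big)}{\log(2/r^2)}\Big\}.$$
For any $r_0,r_1$, the growth is exponential exactly when $\alpha_{\min}<1-1/\sqrt2$.

**Remark 5.** Exponential growth does not require binary inputs. Take any i.i.d. input and put $\alpha=\max(\alpha_{\min},1/n)$. By Lemma 2, every sign pattern on the words of length $s=\lfloor cn\rfloor$, extended by zero, can be realised. Optimising the signs in (1) gives
$$k\mathcal R_k(\mathcal H_n)\ge\alpha(1-\alpha)^s\sum_{|w|=s}\mathbb E\Big|\sum_i\varepsilon_i\mathbb P(B_{1:s}=w\mid V^i)\Big| .$$
The central limit theorem then yields
$$\liminf_{k\to\infty}\sqrt k\,\mathcal R_k(\mathcal H_n)\ge\sqrt{2/\pi}\;\alpha(1-\alpha)^s\big(\|V_0\|_{L^2}+\|1-V_0\|_{L^2}\big)^s .$$
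The last bracket exceeds $1$ whenever $V_0$ is not constant. So for small $\alpha_{\min}$ the growth is exponential on every nondegenerate input interval, including that of Chmielewski et al.

## 4. The Subclass with Fixed Channels

The RRR class for which Chmielewski et al. compute explicit constants trains only $\alpha$, $\sigma$ and the readout. Here their factor $n^{D+1}2^{3n/2}$ can be lowered to $n^{D+1/2}$, and in general no further.

**Theorem 6.**

1. *For every admissible pair, every input law and every $k$,*
$$\mathcal R_k(\mathcal H_n(T_0,T_1))\le Cn^{D+1/2}/\sqrt k .$$
2. *Let $\alpha_{\min}=0$, and let the input be i.i.d. with any law on $[0,1]$ of variance $\varsigma^2>0$. For all large $n$ there is an admissible pair with*
$$\liminf_{k\to\infty}\sqrt k\,\mathcal R_k(\mathcal H_n(T_0,T_1))\ge c\,\varsigma\,n^{D+1/2}.$$

Appendix D contains the proof. Both parts apply on the input interval of Chmielewski et al., and the second uses only $\alpha=1/n$.

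## 5. Generalisation Bounds of the Two Classes

We assume that for some $\kappa>0$ and $\zeta\in(0,1)$,

$(A^{IO})$ $\quad|Y_0|\le\kappa$, $\ \delta_V(g)\le\kappa\zeta^g$ and $\delta_Y(g)\le\kappa2^n\zeta^g$ for all $g\ge0$.

This follows from the hypotheses of Chmielewski et al., who take bounded innovations and functionals that are Lipschitz for geometrically decaying weights. The factor $2^n$ also admits targets produced by a reservoir. Constants in this section may depend on $\kappa$ and $\zeta$.

**Theorem 7.**

1. *Assume $(A^{IO})$ and let $0<\eta<1$. Then $\mathbb E\,\Gamma_m(\mathcal H_n)\le\eta$ whenever $m\ge2^{\beta n}(n/\eta)^C$. For fixed channels and every $m$,*
$$\mathbb E\,\Gamma_m(\mathcal H_n(T_0,T_1))\le Cn^D\sqrt{n(n+\log m)/m}.$$
2. *Let $\alpha_{\min}=0$ and $0<\theta<1$. Take the absolute loss and the input of Theorem 4(2). There is $\eta>0$ such that the following hold for all large $n$ and all $m\le2^{(1-\theta)\beta n}$.*
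   - *For the target $Y=0$, every training sample admits an $H\in\mathcal H_n$ with $\hat R_m(H)=0$ and $R(H)\ge\eta$.*
   - *For every rule mapping $(V_t,Y_t)_{-m<t\le0}$ to a functional $\hat H$, there is an $H\in\mathcal H_n$ such that $\mathbb E\,R(\hat H)\ge\eta$ on the noiseless target $Y_t=H(\dots,V_{t-1},V_t)$.*

   *These targets satisfy $(A^{IO})$ with constants independent of $n$.*

Appendix E contains the proof. The rule in the last statement may be randomised, and its output need not be a reservoir.

## 6. Discussion

Whether the exponential in the RRR risk bounds is real depends on what is trained. Training the reset state costs polynomially many samples. Training the channels, with unrestricted reset probability, costs about $2^{\beta n}$, which is far fewer than the number of parameters. The channels that attain the lower bounds are classical Markov chains on orthogonal subspaces. Quantum coherence therefore adds at most a polynomial factor to the worst-case Rademacher constant for i.i.d. inputs.

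Our lower bounds use designed channels and say nothing about a particular device. Two questions remain open here. Remark 5 gives exponential growth on a subinterval of $[0,1]$, but not its exact exponent. The upper bound uses $\beta\le1/3$, which follows from $r_0+r_1\le1$, and our argument does not determine the exponent under weaker contraction.

## Appendix A. Proof of Lemma 2

Define ranks by $\mu_\emptyset=1$ and $\mu_{bw}=\lceil(1+1/L)\mu_w/r_b^2\rceil$. Passing from $w$ to $bw$ increases $\mu_wr_w^2(1+1/L)^{-|w|}$ by at most $r_{bw}^2$. Hence $\mu_w\le e\,r_w^{-2}/(1-r^2)$ on $\mathcal T$.

Put $\Omega=2^{n-n'}$ and $\mu=|\mathcal I|\sum_{w\in\mathcal T}\mu_w$. For $c$ small enough, the hypothesis gives
$$2\mu/\Omega\le\min(r_0,r_1)^2/(L+1).\tag{4}$$
In particular $\mu\le\Omega/2$. On the last $n-n'$ qubits we can therefore choose mutually orthogonal projections $\Pi_{z,w}$ of rank $\mu_w$, for $z\in\mathcal I$ and $w\in\mathcal T$, and $\Pi_\perp$ of rank $\Omega/2$.

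For $x\in[-1,1]$, let $\varphi(x)$ be a pure qubit state with $\operatorname{tr}(Z\varphi(x))=x$. Set
$$P_{z,w}=\varphi(f_z(w))^{\otimes n'}\otimes\Pi_{z,w},\qquad\tau_{z,w}=\frac{P_{z,w}}{\mu_w},\qquad\tau_\perp=\varphi(0)^{\otimes n'}\otimes\frac{2\Pi_\perp}{\Omega}.$$
In what follows, sums run over the pairs $(z,w)$ with $bw\in\mathcal T$. Put $P^b=\sum P_{z,w}$ and
$$T_bA=\sum\operatorname{tr}(P_{z,w}A)\,\tau_{z,bw}+\operatorname{tr}\big((I-P^b)A\big)\,\tau_\perp .$$
This map performs a projective measurement and prepares a state, so it is a channel.

The prepared states have orthogonal supports. For traceless Hermitian $A$, it follows that
$$\|T_bA\|_2^2=\sum\frac{\operatorname{tr}(P_{z,w}A)^2}{\mu_{bw}}+\frac2\Omega\operatorname{tr}(P^bA)^2\le\Big(\frac{L\,r_b^2}{L+1}+\frac{2\mu}\Omega\Big)\|A\|_2^2 .$$
We used Bessel's inequality for the orthonormal system $P_{z,w}/\sqrt{\mu_w}$, and $\|P^b\|_2^2\le\mu$. By (4), the pair is admissible.

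Let $\sigma_z=\tau_{z,\emptyset}$. By induction on the length, $T_w\sigma_z$ equals $\tau_{z,w}$ for $w\in\mathcal T$ and $\tau_\perp$ otherwise. This gives the required expectations. ∎

## Appendix B. Proof of Lemma 3

Each summand is at most $1$ in absolute value, so we may assume $k>N\sqrt M$. Put $\Delta=\lceil k/N\rceil$, so that $\sqrt M\le\Delta\le2k/N$.

Split the indices into $J\le k/\Delta+N\le2N$ groups $I_j$ of size at most $\Delta$, with $x_i$ constant on each group. Write $A_j$ for the matrix of group $j$. For $y\in\mathcal Y$, define
$$\nu(y)=\pi(y)+\frac1M,\qquad F_j(y)=\sum_{i\in I_j}\varepsilon_i1\{y_i=y\},\qquad G_{jl}=\sum_y\frac{F_j(y)F_l(y)}{\nu(y)} .$$
Note that $\sum_y\nu(y)\le2\Lambda$. The sum to be bounded is $S=\sum_y\operatorname{tr}\big(O_y\sum_jF_j(y)A_j\big)$.

**Removing the matrices.** Put
$$\bar A=\frac1J\sum_j|A_j|,\qquad\omega=\bar A+\gamma_O^{-2}I,\qquad\mathcal W(X)=\omega^{-1/4}X\omega^{-1/4}.$$
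We need three estimates. First, by Cauchy–Schwarz,
$$\|\omega^{1/4}O_y\omega^{1/4}\|_2^2\le\operatorname{tr}(\omega O_y^2)\le\operatorname{tr}\bar A+\gamma_O^{-2}\|O_y\|_2^2\le2 .$$
Second, $\omega\ge\gamma_O^{-2}I$ gives $\|\mathcal W(A_j)\|_2\le\gamma_A\gamma_O$.

Third, $\operatorname{tr}(\mathcal W(X)\mathcal W(X'))\ge0$ whenever $X,X'\ge0$. Splitting each $A_j$ into its positive and negative parts, and then using $\bar A\le\omega$, we get
$$\sum_{j,l}\big|\operatorname{tr}(\mathcal W(A_j)\mathcal W(A_l))\big|\le J^2\operatorname{tr}\big(\mathcal W(\bar A)^2\big)\le J^2\operatorname{tr}\big(\mathcal W(\bar A)\mathcal W(\omega)\big)=J^2\operatorname{tr}\bar A\le J^2 .$$

The first estimate gives $|S|\le\sqrt2\sum_y\|\sum_jF_j(y)\mathcal W(A_j)\|_2$. Cauchy–Schwarz with weights $\nu$, followed by the other two estimates, yields
$$S^2\le4\Lambda\sum_{j,l}G_{jl}\operatorname{tr}(\mathcal W(A_j)\mathcal W(A_l))\le4\Lambda\Big(\gamma_A^2\gamma_O^2\sum_jG_{jj}+J^2\max_{j\ne l}|G_{jl}|\Big).\tag{5}$$
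The right-hand side no longer depends on the matrices.

**The diagonal.** We have $\mathbb E\sum_jG_{jj}=\sum_i\sum_y\mathbb P(y_i=y)/\nu(y)\le kM$.

**The off-diagonal.** Let $p=\log(8N^2M)\ge2$ and fix $j\ne l$. By Bernstein's inequality, $\|F_l(y)\|_{L^p}\le C(\sqrt{p\Delta\nu(y)}+p)$. Since $\nu\ge1/M$, $M^{1/p}\le e$ and $\sqrt M\le\Delta$, the variable $\Xi=\max_y|F_l(y)|/\nu(y)$ satisfies
$$\|\Xi\|_{L^p}\le C\big(\sqrt{p\Delta M}+pM\big)\le Cp\Delta\sqrt M .$$
Next, $\sqrt{G_{ll}}$ is the Euclidean norm of a signed sum of at most $\Delta$ vectors of length at most $\sqrt M$. By Khintchine–Kahane, $\|\sqrt{G_{ll}}\|_{L^p}\le\sqrt{p\Delta M}$.

Condition on group $l$. Then $G_{jl}=\sum_{i\in I_j}\varepsilon_iF_l(y_i)/\nu(y_i)$, where terms with $y_i=*$ are zero. The terms are independent, centred and bounded by $\Xi$. Each has variance at most $\sum_y\pi(y)F_l(y)^2/\nu(y)^2\le G_{ll}$. Applying Bernstein's inequality conditionally and then integrating gives
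$$\|G_{jl}\|_{L^p}\le C\Big(\sqrt{p\Delta}\,\big\|\sqrt{G_{ll}}\big\|_{L^p}+p\|\Xi\|_{L^p}\Big)\le Cp^2\Delta\sqrt M .$$
There are at most $4N^2\le e^p$ pairs, so
$$J^2\,\mathbb E\max_{j\ne l}|G_{jl}|\le CN^2p^2\Delta\sqrt M\le Cp^2kN\sqrt M .$$
Take expectations in (5) and then square roots. ∎

## Appendix C. Proof of Theorem 4

Throughout, $q_b=\lambda^{d+2}r_b^d$. Thus $q_0+q_1\le1$, with equality if $d>0$.

### C.1 The upper bound

By Lemma 1 it suffices to treat the class $\mathcal Z$ of expectations of one Pauli operator $Z$.

**Expansion in words.** For a nonempty word $w$, let $w^-$ be $w$ without its last letter, and put $A_w=T_w\sigma-T_{w^-}\sigma$. This operator is traceless, and
$$\|A_w\|_1\le2,\qquad\|A_w\|_2\le\sqrt2\,r_{w^-}\le Cr_w,\qquad A_{yx}=T_yA_x\quad(x\ne\emptyset).\tag{6}$$
Summation by parts in (1) gives $\rho(v)=\sigma+\sum_{s\ge1}(1-\alpha)^s\,\mathbb E[A_{B_{1:s}}\mid v]$.

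Let $B^i$ be the letter sequence drawn from $V^i$. For a set $\mathcal G$ of words of common length $s$, put
$$\mathcal R(\mathcal G)=\frac1k\,\mathbb E\sup_{T_0,T_1,\sigma}\Big|\sum_i\varepsilon_i1\{B^i_{1:s}\in\mathcal G\}\operatorname{tr}\big(ZA_{B^i_{1:s}}\big)\Big| .$$
By Jensen's inequality, any partition of the nonempty words into such sets satisfies
$$\mathcal R_k(\mathcal Z)\le k^{-1/2}+\sum_{\mathcal G}\lambda^s\,\mathcal R(\mathcal G).\tag{7}$$

**Types.** The *type* of a word is its pair of letter counts. Fix a type of length $s$ with letter frequencies $p_0,p_1$. For $w$ of this type, set
$$W=1/p_w,\qquad Q=2^nr_w^2,\qquad\Phi=\min\{W,\;W^{2/3}Q^{1/3}\}.$$
The type contains at most $W\le2^s$ words. Among nonnegative pairs $(a_0,a_1)$ with sum at most $1$, the product $a_w$ is largest at $a=p$. Hence $Wr_w\le1$ and $Wq_w\le1$.

Since $0\le\beta\le1/3$, we have $\Phi\le W^{1-\beta}Q^\beta$. Also $(1-\beta)(d+2)=2$ and $(1-\beta)d=2\beta$. Therefore
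$$\lambda^{2s}\Phi\le\lambda^{2s}W^{1-\beta}Q^\beta=K\,(Wq_w)^{1-\beta}\le K.\tag{8}$$

By (6), $|\operatorname{tr}(ZA_w)|\le C\min(1,\sqrt Q)$. Treating each word of the type $\mathcal G$ separately gives
$$\mathcal R(\mathcal G)\le C\min(1,\sqrt Q)\sum_{w\in\mathcal G}\sqrt{\mathbb P(B_{1:s}=w)/k}\le C\sqrt{W\min(1,Q)/k}.\tag{9}$$

Choose $s_0\le Cn$ such that $2^nr^{s/2}\le1$ for $s>s_0$. For these lengths, $WQ\le2^nr_w\le r^{s/2}$. There are $s+1$ types of length $s$, so by (9) all words longer than $s_0$ together contribute at most $C/\sqrt k$ to (7).

Now let $s\le s_0$. If $Q\ge W$ or $Q\le W^{-1/2}$, then $W\min(1,Q)\le\Phi$. By (8) and (9), such a type contributes at most $C\sqrt{K/k}$.

**Cutting the remaining words.** Suppose $W^{-1/2}<Q<W$. Then $W>1$, so both letters occur and $p_0,p_1\ge1/s$. Put
$$M=(W/Q)^{2/3}\in(1,W),\qquad N=sW/M .$$
These satisfy $QM=\Phi$ and $N\sqrt M=s\Phi$.

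Write each word of the type as $w=yx$, where $y$ is its longest prefix with $p_y\ge1/M$. Then $x$ is nonempty, $p_y<s/M$ and $p_x>1/N$. Subdivide the type according to the type of $y$, and let $\mathcal G$ be one part. Its prefixes $y$ have a common length $j$ and form a set $\mathcal Y$ of size at most $M$. Its remainders $x$ form a set $\mathcal X$ of size at most $N$.

Let $O_y$ be the traceless part of $T_y^*Z$. Then $\operatorname{tr}(ZA_{yx})=\operatorname{tr}(O_yA_x)$ and $\|O_y\|_\infty\le2$. Moreover,
$$\|O_y\|_2^2=\operatorname{tr}(Z\,T_yO_y)\le2^{n/2}r_y\|O_y\|_2 .$$
Both $r_x$ and $r_y$ are constant on $\mathcal G$. So $A_x/2$ and $O_y/2$ satisfy the norm conditions of Lemma 3, with $\gamma_A\gamma_O\le C\sqrt Q$.

**Decoupling the two parts.** Generate the letters from independent uniform variables $U_t$, setting $B_t=0$ when $U_t\le V_{1-t}$. For $t\le j-g$, let $\tilde B_t$ be computed with the same $U_t$ after the innovations at times $\le-j$ are replaced by independent copies. For $t>j-g$, let $\tilde B_t=B_t$.

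Then $\mathbb P(\tilde B\ne B)\le\delta_V(g)$, so replacing $B$ by $\tilde B$ changes $\mathcal R(\mathcal G)$ by at most $4\delta_V(g)$. Also, $\tilde B_{1:j-g}$ is independent of $\tilde B_{j+1:s}$. It follows that
$$\mathbb P(\tilde B_{1:j}=y\mid\tilde B_{j+1:s})\le\pi(y):=\mathbb P(\tilde B_{1:j-g}=y_{1:j-g}),\qquad\sum_y\pi(y)\le2^g ,$$
where $\pi=1$ if $j\le g$.

Condition on the older parts $x_i=\tilde B^i_{j+1:s}$. Put $y_i=\tilde B^i_{1:j}$ if $\tilde B^i_{1:s}\in\mathcal G$, and $y_i=*$ otherwise. If $x_i\notin\mathcal X$, then $y_i=*$, and we may replace $x_i$ by any element of $\mathcal X$. Lemma 3 now applies with $\Lambda=2^g$ and $\log(8NM)\le Cn$. Together with (8), it gives
$$\lambda^s\,\mathcal R(\mathcal G)\le Cn^{3/2}2^{g/2}\sqrt{K/k}+4\delta_V(g).$$
The words of length at most $s_0$ have been divided into at most $Cn^4$ sets. Summing in (7) and applying Lemma 1 proves part 1.

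### C.2 The lower bound

If $d=0$, then $K=1$. The class contains the constant function $1$, obtained from $\sigma=|0\cdots0\rangle\langle0\cdots0|$ and $T_bA=\operatorname{tr}(A)\sigma$. So $\mathcal R_k\ge(2k)^{-1/2}$.

Assume now that $d>0$. Let $V_t$ equal $1$ with probability $q_0$ and $0$ otherwise. The letters are then determined by the input and are i.i.d. with law $q$. Put
$$\psi_w=q_wr_w^2=(\lambda^{|w|}r_w)^{d+2},\qquad\mathcal T=\{w:\psi_w\ge n^32^{-n}\}.$$
Words in $\mathcal T$ have length at most some $L\le Cn$, and
$$\sum_{w\in\mathcal T}r_w^{-2}=\sum_{w\in\mathcal T}q_w/\psi_w\le(L+1)2^n/n^3 .$$
For large $n$, Lemma 2 therefore applies with $n'=|\mathcal I|=1$.

Take $\alpha=\max(\alpha_{\min},1/n)$, so that $\alpha(1-\alpha)^t\ge c\lambda^t/n$ for $t\le L$. For every $f$ supported on $\mathcal T$ with $|f|\le1$, the class $\mathcal H_n$ contains a function that on binary inputs equals
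$$\sum_t\alpha(1-\alpha)^tf(B_{1:t}).\tag{10}$$

We use the following estimate. Let $X_i$ be i.i.d., nonzero with probability $a$, and of size at least $\gamma$ when nonzero. If $N$ counts the nonzero terms among the first $k$, the Khintchine and Hölder inequalities give
$$\mathbb E\Big|\sum_{i\le k}\varepsilon_iX_i\Big|\ge\frac\gamma{\sqrt2}\,\mathbb E\sqrt N\ge\frac\gamma{\sqrt2}\,\frac{(\mathbb EN)^{3/2}}{(\mathbb EN^2)^{1/2}}\ge\frac{\gamma ka}{\sqrt{2(1+ka)}}.\tag{11}$$

**The case $k\ge2^n$.** Here $kq_w\ge1$ on $\mathcal T$. Choose $f(w)$ to be the sign of $\sum_i\varepsilon_i1\{B^i_{1:|w|}=w\}$. By (10) and (11),
$$\sqrt k\,\mathcal R_k(\mathcal H_n)\ge\frac cn\sum_{w\in\mathcal T}\lambda^{|w|}\sqrt{q_w}=\frac cn\sum_{w\in\mathcal T}q_w\psi_w^{-\beta/2}=\frac cn\,\mathbb E\sum_{t:\,B_{1:t}\in\mathcal T}\psi_{B_{1:t}}^{-\beta/2}.$$
The longest prefix of $B$ in $\mathcal T$ has $\psi\le Cn^32^{-n}$. Since $\beta\le1/3$, that term alone gives $cn^{-3/2}\sqrt K$.

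**The case $\alpha_{\min}=0$.** Now $\psi_w=q_w^{1/\beta}$, so $\mathcal T$ contains every word with $q_w\ge n/K$. Let $q_*=\min(q_0,q_1)$, and let $j\ge1$ be an integer such that
$$J:=q_*^jK/n\ge1 .$$
The *address* $\operatorname{ad}(B)$ is the shortest prefix $u$ of $B$ with $q_u<1/J$. It has $q_u\ge q_*/J$, so this prefix and the next $j-1$ prefixes of $B$ lie in $\mathcal T$.

Let $F$ be any function from addresses to $[-1,1]$. Put $f(w)=F(u)$ if $w\in\mathcal T$ begins with the address $u$, and $f(w)=0$ otherwise. Then (10) takes the form
$$H_F=F(\operatorname{ad}(B))\,G(B),\qquad G(B)\ge\gamma:=cj/n,\tag{12}$$
where $G$ does not depend on $F$.

Each address has probability less than $1/J$. Optimising the signs $F(u)$ and summing (11) over the addresses gives
$$\mathcal R_k(\mathcal H_n)\ge\frac{\gamma}{\sqrt{2(1+k/J)}}$$
for every $k$. The choice $j=1$ completes the proof. ∎

## Appendix D. Proof of Theorem 6

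**Upper bound.** Fix a qubit with Pauli operator $Z$, and put $O_t(v)=\mathbb E[T_{B_{1:t}}^*Z\mid v]$. These operators do not depend on the trained parameters, and $\|O_t\|_\infty\le1$. Since (6) holds for every $\sigma$, we also have $\|O_t-O_{t-1}\|_\infty\le C2^{n/2}r^t$. This is at most $Cr^{t/2}$ for $t>s_0$, with $s_0\le Cn$ as in Appendix C.

Let $S_t=\sum_i\varepsilon_iO_t(V^i)$. By (1), $\sum_i\varepsilon_i\operatorname{tr}(Z\rho(V^i))$ is a convex combination of the numbers $\operatorname{tr}(\sigma S_t)$. Its absolute value is therefore at most
$$\Big\|\bigoplus_{t\le s_0}S_t\Big\|_\infty+\sum_{t>s_0}\|S_t-S_{t-1}\|_\infty .$$
By the matrix Khintchine inequality, this has expectation at most $C\sqrt{nk}$. Lemma 1 gives part 1.

**Lower bound.** Let $\bar v=\mathbb EV_0$, $\alpha=1/n$, $n'=\lfloor n/2\rfloor$ and $s=\lfloor c_1n\rfloor$, with $c_1$ chosen below. By the Gilbert–Varshamov bound, there is a set $\mathcal I\subset\{\pm1\}^s$ of size at least $e^{s/8}$ whose points differ pairwise in at least $s/4$ places. For $z\in\mathcal I$, define
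$$\phi_z(w)=\sin\Big(s^{-1/2}\sum_{t\le s}z_t\big(1\{w_t=0\}-\bar v\big)\Big).$$
Let $f_z(w)=(2+\phi_z(w))/3$ if $s\le|w|\le2s$, and $f_z(w)=0$ otherwise.

We have $|\mathcal I|\sum_{|w|\le2s}r_w^{-2}\le C^s$, so Lemma 2 applies when $c_1$ is small and $n$ is large. With reset state $\sigma_z$, each of the first $n'$ qubits has expectation
$$x_z=\gamma(2+u_z)/3,\qquad u_z=\mathbb E[\phi_z(B_{1:s})\mid V],\qquad\gamma=\sum_{t=s}^{2s}\alpha(1-\alpha)^t\ge c .$$
The sum of all monomials of degree $D$ in these qubits is the readout $H_z=\binom{n'+D-1}{D}x_z^D$. Since $x_z\ge\gamma/3$,
$$|H_z-H_{z'}|\ge cn^D|u_z-u_{z'}| .$$

It remains to separate the functions $u_z$. For $t\le s$, the function $u_z$ is affine in $V_{1-t}$. Its inner product with the unit vector $(V_{1-t}-\bar v)/\varsigma$ is $\varsigma$ times its mean slope, namely
$$\frac{\varsigma z_t}{\sqrt s}\int_{-\bar v}^{1-\bar v}\mathbb E\cos\Big(X+\frac{z_ty}{\sqrt s}\Big)\,dy .$$
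Here $X$ collects the other terms inside the sine, so it is centred with variance at most $1/4$. By $\cos x\ge1-x^2/2$, the integral is at least $1/2$ when $s\ge2$.

The inner products for $z$ and $z'$ thus differ by at least $\varsigma/\sqrt s$ whenever $z_t\ne z'_t$. Bessel's inequality gives $\|u_z-u_{z'}\|_{L^2}\ge\varsigma/2$ for $z\neq z'$.

As $k\to\infty$, the vector $\big(k^{-1/2}\sum_i\varepsilon_iH_z(V^i)\big)_{z\in\mathcal I}$ converges in law to a centred Gaussian vector whose coordinates are at pairwise $L^2$ distance at least $c\varsigma n^D$. Fatou's lemma and Sudakov's inequality give $\liminf_k\sqrt k\,\mathcal R_k\ge c\varsigma n^D\sqrt s$. ∎

## Appendix E. Proof of Theorem 7

**Upper bound.** We use a blocking argument in the manner of Gonon et al. (2020), with (2) in place of a Schatten-2 Lipschitz constant. Readouts are bounded by $Cn^D$ and are $Cn^D$-Lipschitz in trace norm.

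Choose $\tau=\lceil C(n+\log m)\rceil$ so that $\delta_V(\tau)$, $\delta_Y(\tau)$ and $2^{n/2}r^\tau$ are all at most $1/m$. We claim that every $\mathcal H\subset\mathcal H_n$ satisfies
$$\mathbb E\,\Gamma_m(\mathcal H)\le4\sup_{k\ge m/(4\tau)}\mathcal R_k(\mathcal H)+Cn^D\sqrt{\tau/m}.\tag{13}$$
If $m<2\tau$, this follows from boundedness, so assume $m\ge2\tau$.

For each $0\le i<m$, keep the $2\tau$ innovations at times $-i-2\tau+1,\dots,-i$. Replace all earlier ones by fresh copies, independently for each $i$. Let $V^{[i]}$ be the resulting input history up to time $-i$, and $Y^{[i]}$ the resulting target at that time. Each pair $(V^{[i]},Y^{[i]})$ has the law of $(V,Y_0)$. Pairs whose indices are congruent modulo $2\tau$ are independent.

Replace the $i$-th term of $\hat R_m(H)$ by $\ell(H(V^{[i]})-Y^{[i]})$. For $i\le m-\tau$, inequality (2) bounds the expected supremum over $H$ of the change by $Cn^D/m$. The other indices change the average by at most $Cn^D\tau/m$.

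Each residue class has some size $k\ge m/(4\tau)$. Within a class, subtract $\ell(-Y^{[i]})$ from each term, and apply symmetrisation and contraction. The expected uniform deviation of the class average from $R(H)$ is then at most $4\mathcal R_k(\mathcal H)+\kappa/\sqrt k$. Averaging over the classes proves (13).

For fixed channels, insert Theorem 6(1) into (13). For $\mathcal H_n$, insert Theorem 4(1) with $g=\lceil C\log(n/\eta)\rceil$, chosen so that the term containing $\delta_V(g)$ is at most $\eta/2$. What remains is at most
$$(n/\eta)^{C}\sqrt{K(n+\log m)/m}.$$
This is at most $\eta/2$ once $m\ge K(n/\eta)^{C'}$, for a sufficiently large constant $C'$.

**Lower bound.** Use the functions $H_F$ of (12), with $j$ the largest integer such that $q_*^j\ge K^{-\theta/2}$. For large $n$ we have $\gamma\ge c\theta$ and $J\ge K^{1-\theta/2}/n\ge2m$. Any $m$ addresses therefore have total probability at most $1/2$.

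For the first statement, let $F=0$ on the addresses of the $m$ zero-padded training histories, and $F=1$ elsewhere. Then $\hat R_m(H_F)=0$ and $R(H_F)\ge\gamma/2$.

For the second, draw the values of $F$ as independent uniform signs and let $H_F$ generate the target. Even given the entire input path, the training targets reveal $F$ on at most $m$ addresses. An independent test input has another address with probability at least $1/2$. Its target is then $\pm G(B)$ with a conditionally uniform sign, so every prediction has expected absolute error at least $\gamma$. Averaging over $F$ shows that $\mathbb E\,R(\hat H)\ge\gamma/2$ for some $F$.

Both statements thus hold with $\eta=c\theta/2$. Finally, these targets are single-qubit expectations driven by an i.i.d. input. Hence $|Y_0|\le1$, and (2) gives $\delta_Y(g)\le C2^{n/2}r^g$. This verifies $(A^{IO})$ with $\zeta=r$. ∎
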